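\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Threshold Publishing under Lipschitz Gas Prices:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold Publishing under Lipschitz Gas Prices}
\institute{}

\maketitle

\begin{abstract}
A layer 2 blockchain must decide when to publish its transactions on the base layer, weighing a random gas price against a cost of delay. The main theorem of Bar-On and Mansour states that an increasing price threshold is optimal when the publishing cost is proportional to the number of transactions and the expected next price is monotone and non-expansive. We show that this statement is false as printed, and give a short, self-contained proof of a corrected one. We assume that the price dynamics are Lipschitz under a coupling, with a constant below the inverse of the discount factor, which is less than the original proof uses. The cost of waiting is then a contraction in the price, and its fixed point is an optimal threshold. The threshold increases with the waiting time whenever the delay cost does. We also give a short proof of their guarantee for the greedy policy, with unchanged assumptions: a constant publishing cost and a global delay cost whose aggregate is sub-additive up to a factor.
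\end{abstract}

\section{Introduction}\label{sec:intro}
Rollups, oracles and other layer 2 (L2) systems do their work away from a base layer such as Ethereum, and from time to time write the outcome to it. Each write is paid for at the current gas price. An operator who holds a transaction back may get a better price later, but in the meantime its users are left without finality or with stale data.

Bar-On and Mansour \cite{BM} model this choice as a discounted decision problem and state two general results. The main one (their Theorem 3 and Corollary 1) concerns homogeneous publishing costs, where every transaction uses the same amount of gas. It says that a transaction should be published once the price is at most a threshold, which grows with the age of the transaction. The other (their Theorem 2) bounds the cost of a greedy policy when a publication uses a constant amount of gas. All references to their statements are to the arXiv version.

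Their proof of the threshold theorem compares publishing now with waiting exactly $n$ steps, for every $n$, and follows these comparisons through the $n$-fold composition of the price dynamics. This leaves out every policy that reacts to the prices it sees while waiting. It turns out to be easier to handle all policies at once.

\subsection{Our Contributions}
For \emph{homogeneous publishing costs}, we derive the threshold from a single one-step estimate (Theorem \ref{thm:threshold}). Let $R(P)$ be the random price that follows $P$, and let $\gamma$ be the discount factor. If
\[ \E|R(P)-R(P')|\le L|P-P'| \qquad\text{and}\qquad \gamma L<1, \]
then the cost of waiting, in units of price, is a contraction. Publishing is optimal exactly at the prices up to its fixed point. If the delay cost is non-decreasing, so is this threshold.

This is not the literal statement of \cite{BM}, and that statement cannot be proved. It constrains only $\E[R(P)]$, and we give martingale prices for which no threshold is optimal. It also allows any delay cost, and we give one that forces the threshold to decrease (Proposition \ref{prop:false}). Our price assumption covers the dynamics that the original proof works with, and more generally all stochastically monotone dynamics that meet the printed assumption. All the example delay costs in \cite{BM} are non-decreasing. In their log-normal rollup model an increasing threshold is therefore optimal, although with positive variance it lies strictly below the closed form they give (Proposition \ref{prop:formula}).

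For \emph{constant publishing costs}, we prove their greedy guarantee at full strength, under the same assumptions of a global and sub-additive delay cost (Theorem \ref{thm:greedy}). The proof uses one inequality twice, and holds for each price sequence separately.

\subsection{Related Works}
Mamageishvili and Felten \cite{MF} introduced the publishing problem and observed thresholds numerically. The model we use and the two theorems we revisit are due to \cite{BM}. Wang, Crapis and Moallemi \cite{WCM} obtain a threshold on the queue length when the per-step delay cost does not depend on age. Brini \cite{Brini} uses the policy of \cite{BM} as a reference for learning agents. We know of no earlier correction of the price threshold theorem, or second proof of it.

The usual route to thresholds in optimal stopping is through order; see Dixit and Pindyck \cite[Chapter 4]{DP} and Oh and \"Ozer \cite{OO}. One checks that the one-step benefit of waiting is monotone, and uses stochastic dominance to pass this on to the total benefit. For stochastically monotone prices that meet the assumption of \cite{BM}, this shows that the publishing prices form an interval. It then remains to check that the interval contains its endpoint. The contraction estimate needs no benefit function or stochastic order, and gives the interval, its finite endpoint and an equation for that endpoint together.

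The ingredients of our proof are classical. Propagating a Lipschitz bound through value iteration is studied by Hinderer \cite{Hinderer}. The idea that a reservation price exists when the cost of continuing moves more slowly than the price comes from search theory \cite{Rothschild}. The treatment of non-negative costs by value iteration from zero is that of negative dynamic programming \cite{Strauch}. Our part is to identify the hypothesis under which these ideas settle the publishing problem. We prove everything that we use.

The greedy policy is a relative of the algorithm of Dooly, Goldman and Scott for TCP acknowledgment \cite{DGS}. Our analysis keeps two ideas from \cite{BM}: cutting time at the greedy publications, and applying sub-additivity at the last publication of the competitor.

\subsection{Outline}
Section \ref{sec:pre} recalls the model. Sections \ref{sec:constant} and \ref{sec:homogeneous} treat constant and homogeneous publishing costs, and can be read independently. Section \ref{sec:rollup} specializes to rollups, and Section \ref{sec:conclusion} concludes. Complete proofs are in Appendix \ref{sec:proofs}; the proof of the main theorem is Appendix \ref{app:threshold}.

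\section{Preliminaries}\label{sec:pre}
Gas prices form a Markov chain on $[0,\infty)$ that the agent cannot influence. Given $P_t=P$, the next price is distributed as $R(P)$, which has a finite mean. At step $t$ the agent sees $P_t$ and a queue $Q_t$, and publishes a subset $N_t\subseteq Q_t$. A new transaction $H_t$ then joins the queue:
\[ Q_0=\emptyset,\qquad Q_{t+1}=(Q_t\setminus N_t)\cup\{H_t\}. \]
The \emph{age} of $H_\tau$ at step $t$ is $t-\tau$, so a transaction is first available at age $1$. A policy may use the whole history, and may leave a transaction unpublished forever.

\subsection{Cost}
Fix $\alpha,\beta\ge0$ and $0<\gamma<1$. Each transaction $H_\tau$ has a \emph{delay cost} $d_\tau(x)\ge 0$ for waiting at age $x$, written $C^{(\mathrm d)}_{H_\tau}(x)$ in \cite{BM}. The delay cost is \emph{global} if all $d_\tau$ equal one function $d$. Step $t$ costs
\[ C_t = P_t\bigl(\alpha|N_t|+\beta\,\mathbf{1}[N_t\ne\emptyset]\bigr)+\sum_{H_\tau\in Q_t\setminus N_t}d_\tau(t-\tau), \]
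and a policy $\pi$ is \emph{optimal} if it minimizes $C(\pi)\triangleq\E\left[\sum_t\gamma^tC_t\right]$.

\section{Constant Publishing Cost}\label{sec:constant}
Let $\alpha=0$ and let the delay cost be global.

\begin{definition}[\cite{BM}]\label{def:subadd}
The \emph{aggregated delay cost} is
\[ F(n)\triangleq\sum_{j=1}^{n-1}\gamma^{j-1}\sum_{i=1}^{j}d(i). \]
For $\kappa>0$, it is \emph{$\kappa$-sub-additive} if for all $n_1,n_2\ge1$,
\[ F(n_1+n_2)\le \kappa\bigl(F(n_1+1)+\gamma^{n_1}F(n_2)\bigr). \]
\end{definition}
Thus $F(1)=0$, and waiting for $m$ steps after the queue has been emptied costs $F(m+1)$, discounted to the first of these steps.

\subsection{Near-Optimal Policy}
The \emph{greedy policy} of \cite{BM} publishes the entire queue if
\[ \gamma^{|Q_t|-1}\beta P_t\le F(|Q_t|+1), \]
and otherwise publishes nothing.

\begin{theorem}\label{thm:greedy}
Let $\alpha=0$, and let the delay cost be global with a $\frac\sigma2$-sub-additive $F$. On every price sequence, the discounted cost of the greedy policy $\pi$ is at most $\sigma$ times that of any publishing schedule. In particular, $C(\pi)\le\sigma C(\pi')$ for every policy $\pi'$.
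\end{theorem}

The proof in \cite{BM} ends by bounding the greedy publishing cost by the greedy delay cost. That bound can fail, since a transaction published at once has paid no delay. We instead observe that both costs are values of the same quantity, the smaller side of the greedy test, at two consecutive steps. One bound on this quantity therefore covers both.

\section{Homogeneous Publishing Cost}\label{sec:homogeneous}
Now let $\beta=0$, so that the total cost is a sum over transactions. An \emph{independent policy} for $H_\tau$ is a rule for when to publish it. The rule pays $d_\tau(x)$ for waiting at age $x$ and $\alpha P$ for publishing at price $P$, and it is optimal if it minimizes the expected discounted sum of these payments. If $\alpha=0$, publishing at once is free and the threshold $\infty$ is optimal, so we take $\alpha>0$.

\subsection{Price Threshold}
In \cite{BM}, $R$ is called \emph{monotonically non-expansive} if
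\begin{equation}\label{eq:mean}
0\le\E[R(P')]-\E[R(P)]\le P'-P\qquad\text{for all }P\le P'.
\end{equation}
Their Theorem 3 asserts that \eqref{eq:mean} alone gives an optimal threshold that increases with age. This fails in two separate ways.

\begin{proposition}\label{prop:false}
Let $\alpha=1$ and $\beta=0$. For every $0<\gamma<1$ there are instances satisfying \eqref{eq:mean} in which:
\begin{enumerate}
\item[(a)] prices are a martingale, the delay cost is constant, and no price threshold policy is optimal;
\item[(b)] prices are i.i.d., and no price threshold that is non-decreasing in age is optimal.
\end{enumerate}
\end{proposition}

So the prices need an assumption that goes beyond their means, and a monotone threshold needs an assumption on the delay cost. For the prices, we move the distance inside the expectation.

\begin{definition}\label{def:lip}
$R$ is \emph{$L$-Lipschitz} if for all $P,P'$ the random variables $R(P)$ and $R(P')$ can be coupled so that $\E|R(P)-R(P')|\le L|P-P'|$.
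\end{definition}

The proof in \cite{BM} uses \eqref{eq:mean} with the expectations removed, which makes $R$ $1$-Lipschitz. In fact, it is enough that $R$ satisfies \eqref{eq:mean} and is \emph{stochastically monotone}, meaning that $\Pr[R(P)>r]$ is non-decreasing in $P$ for each $r$. For $P\le P'$, drawing both next prices at the same uniformly random quantile then gives $R(P)\le R(P')$, and so
\[ \E|R(P')-R(P)|=\E[R(P')]-\E[R(P)]\le P'-P. \]
Since $\gamma<1$, the following theorem applies to all such $R$.

\begin{theorem}\label{thm:threshold}
Let $\beta=0$ and $\alpha>0$, and let $R$ be $L$-Lipschitz with $\gamma L<1$. Each transaction $H_\tau$ has a finite threshold $\lambda_\tau(x)$ such that the rule
\[ \text{publish $H_\tau$ at step $t$}\quad\Longleftrightarrow\quad P_t\le\lambda_\tau(t-\tau) \]
is an optimal independent policy. Applying these rules to all queued transactions is optimal for the publishing problem. Transactions with equal delay costs have equal thresholds. If $d_\tau$ is non-decreasing, or strictly increasing, then so is $\lambda_\tau$.
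\end{theorem}

The reason is as follows, with $\alpha=1$. If the optimal cost at the next step is $1$-Lipschitz in the price, then the cost of waiting now is $\gamma L$-Lipschitz. The optimal cost now is the minimum of this and the price, so it is again $1$-Lipschitz. Hence the price overtakes the cost of waiting exactly once.

\section{Rollup Cost Function}\label{sec:rollup}
The rollup model of \cite{BM} has $\alpha=1$, $\beta=0$ and a global delay cost $d(x)=2cx$ with $c>0$.

\subsection{Price Dynamics}
Prices follow $R(P)=PZ$, where $\ln Z$ is normal with mean $\mu$ and variance $s^2$. Put $\rho\triangleq\E[Z]=e^{\mu+s^2/2}$. Using the same $Z$ for two prices shows that $R$ is $\rho$-Lipschitz. By Theorem \ref{thm:threshold}, a strictly increasing threshold $\lambda$ is optimal whenever $\rho<1/\gamma$. This includes the range $\rho\le1$ considered in \cite{BM}.

\subsection{Optimal Policy}
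Theorem 4 of \cite{BM} also gives a formula for the threshold, which with its sum left unevaluated reads
\[ \hat\lambda(x)=\inf_{n\ge1}b_n(x),\qquad b_n(x)\triangleq\frac{\sum_{i=0}^{n-1}\gamma^id(x+i)}{1-(\gamma\rho)^n}. \]
Here $b_n(x)$ is the price at which publishing now ties with waiting exactly $n$ steps. Reacting to later prices makes waiting cheaper than that, so the formula is only an upper bound.

\begin{proposition}\label{prop:formula}
In the rollup model with $s^2>0$ and $\rho\le1$, we have $\lambda(x)<\hat\lambda(x)$ for every $x\ge1$. The threshold $\hat\lambda$ is not optimal from any initial price $P_0>0$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
For homogeneous publishing costs and $L$-Lipschitz prices with $\gamma L<1$, the optimal threshold is the fixed point of a contraction, and it inherits monotonicity from the delay cost. Condition \eqref{eq:mean} cannot replace the Lipschitz assumption, because the value of waiting depends on the spread of the next price as well as on its mean. We leave open whether the optimal threshold of the log-normal rollup model has a useful closed form.

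\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Theorem \ref{thm:greedy}}
\begin{proof}
If $F\equiv0$, the greedy policy pays nothing. Otherwise, sub-additivity with $n_2=1$ gives $\sigma\ge2$.

Fix the prices and a competing schedule. Cut the steps $t\ge1$ into phases after each greedy publication; it suffices to compare costs within a phase. Number its steps $1,\dots,n$, with $n=\infty$ if it never ends, and discount costs to its first step. Let $p_k$ be the discounted cost of publishing at step $k$, and let $A$ be the competitor's cost in the phase. The greedy test at step $k$ is $p_k\le F(k+1)$. We claim that at every step $m$ of the phase,
\begin{equation}\label{eq:phase}
\min\{p_m,F(m+1)\}\le\tfrac\sigma2A.
\end{equation}

Let $k$ be the last of the steps $1,\dots,m$ at which the competitor publishes, with $k=0$ and $p_0=0$ if there is none. It holds all transactions that become available in steps $k+1,\dots,m$ through step $m$, so
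\[ A\ge p_k+\gamma^kF(m+1-k). \]
For $k=0$ and $k=m$ the right side is $F(m+1)$ and $p_m$, respectively. For $0<k<m$ the greedy test failed at $k$, so $p_k>F(k+1)$, and the right side is at least $\frac2\sigma F(m+1)$ by sub-additivity. This proves \eqref{eq:phase}.

In a finite phase the greedy policy pays $F(n)+p_n$. These two terms are the left side of \eqref{eq:phase} at $m=n-1$ and at $m=n$ (the first is $0$ if $n=1$), so their sum is at most $\sigma A$. In an infinite phase it pays $\lim_mF(m+1)$, which is at most $\frac\sigma2A$ by \eqref{eq:phase}. Summing over phases gives the first assertion, and taking expectations gives the second.
\qed\end{proof}

\subsection{Proposition \ref{prop:false}}
\begin{proof}
We show that the policies in question are not optimal for $H_0$. They are then not optimal for the whole problem either, because costs add over transactions and bounded prices make the optimal total finite.

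(a) Let $d\equiv1-\gamma$, so that waiting forever costs $1$. Choose $1-\frac\gamma2<a<b<1$ and start from $P_0=\frac{a+b}2$. Let $R(P_0)$ be uniform on $\{a,b\}$, let $R(a)$ be uniform on $\{0,2a\}$, and let $R(P)=P$ for all other $P$. Then $\E[R(P)]=P$ everywhere, so \eqref{eq:mean} holds.

At age $1$, $H_0$ sees each of the prices $a$ and $b$ with probability $\frac12$. At $b$, waiting $n\in\{1,2,\dots,\infty\}$ steps costs $1-\gamma^n(1-b)>b$, so an optimal policy publishes. At $a$, one can wait a step, publish if the price is $0$, and otherwise wait forever. This costs $(1-\gamma)+\frac\gamma2<a$, so an optimal policy waits. No threshold publishes at $b$ and waits at $a<b$.

(b) Let $R(P)$ be uniform on $\{1,3\}$ for every $P$, so \eqref{eq:mean} holds. Let $d(1)=2$ and $d(x)=0$ for $x\ge2$. From age $2$ on, waiting forever is free, and so an optimal policy never publishes. At age $1$ it therefore publishes at price $1$ and waits at price $3$. All these situations occur with positive probability, so an optimal threshold has $\lambda(1)\ge1>\lambda(2)$.
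\qed\end{proof}

\subsection{Theorem \ref{thm:threshold}}\label{app:threshold}
\begin{proof}
Divide all costs by $\alpha$, so that $\alpha=1$, and fix a transaction with delay cost $d$. Put $V_0\equiv0$ and
\begin{equation}\label{eq:iteration}
\begin{aligned}
W_n(x,P)&=d(x)+\gamma\,\E\left[V_n(x+1,R(P))\right],\\
V_{n+1}(x,P)&=\min\{P,\,W_n(x,P)\}.
\end{aligned}
\end{equation}
Conditioning on the first decision shows inductively that $V_n(x,P)$ is the least expected cost over the next $n$ steps, from age $x$ and price $P$. Hence $0\le V_n\le V_{n+1}\le P$. By monotone convergence, $V_n$ and $W_n$ increase to finite limits $V$ and $W$ that satisfy \eqref{eq:iteration} without the subscripts. Every policy costs at least $\sup_nV_n=V$. The rule that publishes exactly when $P\le W(x,P)$ attains the minimum in the equation for $V$, so by induction on $n$ it costs at most $V$ over its first $n$ steps. This rule is therefore optimal.

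We now show that it is a threshold rule. If $V_n$ is $1$-Lipschitz in the price at every age, as $V_0$ is, then
\begin{equation}\label{eq:contraction}
|W_n(x,P)-W_n(x,P')|\le\gamma\,\E|R(P)-R(P')|\le\gamma L\,|P-P'|.
\end{equation}
Then $V_{n+1}$ is a minimum of two $1$-Lipschitz functions, and is $1$-Lipschitz too. So \eqref{eq:contraction} holds for all $n$, and $W(x,\cdot)$ is $\gamma L$-Lipschitz. The continuous function $P\mapsto P-W(x,P)$ is at most $0$ at $P=0$ and grows at rate at least $1-\gamma L>0$. It thus has a unique zero $\lambda(x)$, and
\[ P\le W(x,P)\quad\Longleftrightarrow\quad P\le\lambda(x). \]
The transaction enters this construction only through $d$.

If $d$ is non-decreasing, induction in \eqref{eq:iteration} shows that each $V_n$, and hence $V$ and $W$, is non-decreasing in $x$. So $\lambda(x)=W(x,\lambda(x))\le W(x+1,\lambda(x))$, which means that $\lambda(x)\le\lambda(x+1)$. Both inequalities are strict if $d$ is strictly increasing.

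Finally, $C(\pi)$ is the sum of the non-negative expected costs of the individual transactions, and the threshold rules minimize all these terms simultaneously.
\qed\end{proof}

\subsection{Proposition \ref{prop:formula}}
\begin{proof}
Let $V$ and $W$ be as in Appendix \ref{app:threshold}. For $0\le n\le\infty$, waiting exactly $n$ steps has expected cost
\[ D_n(x,P)=\sum_{0\le i<n}\gamma^id(x+i)+(\gamma\rho)^nP\ \ge\ V(x,P). \]
The sequence $b_n(x)$ has a finite positive limit $b_\infty(x)$, so $\hat\lambda(x)=b_n(x)$ for some $1\le n\le\infty$. Call this price $P$; then $P>0$ and $D_n(x,P)=P$.

The inequality $V(x+1,r)\le D_{n-1}(x+1,r)$ is strict on an open interval of positive prices $r$. If $n=1$, it is strict for $r>\lambda(x+1)$, where $V(x+1,r)<r$. If $n\ge2$, it is strict for $0<r<d(x+1)$, since its left side is at most $r$ and its right side is at least $d(x+1)$. The price $PZ$ falls in either interval with positive probability, so
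\[ W(x,P)<d(x)+\gamma\,\E\left[D_{n-1}(x+1,PZ)\right]=D_n(x,P)=P. \]
Hence $\lambda(x)<P=\hat\lambda(x)$.

If $P_0>0$, then $\lambda(1)<P_1\le\hat\lambda(1)$ with positive probability. On this event the threshold $\hat\lambda$ publishes $H_0$ although waiting is strictly cheaper. The optimal total cost is finite, since publishing everything at once costs $\sum_{t\ge1}(\gamma\rho)^tP_0$. So $\hat\lambda$ is not optimal.
\qed\end{proof}

\end{document}
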